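# The Fréchet Mean on Quotient Spaces may have Wrong Fourier Phases and a Bias which Cannot be Corrected: the Case of Translations with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A template on the discrete torus $(\mathbb Z/N\mathbb Z)^D$ is observed up to translation, in Gaussian white noise of known level. The Fréchet mean in the quotient space is known to be biased. We study whether it still gives the Fourier phases of the template, and whether the bias can be inverted. For every large $N$ and every $D$, we construct an open set of templates for which each Fréchet mean has wrong phases, is not unique, and is also a Fréchet mean of another template. For one-dimensional signals at low signal-to-noise ratio, the phases are always right up to five pixels and can be wrong on six. When $7$ divides $N$, we construct an open set of templates whose unique Fréchet mean is also the unique Fréchet mean of another template.

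## Introduction

A common way to estimate a template from deformed and noisy images is to register the images and average them. This amounts to minimising a variance in the quotient by the deformation group. Allassonnière, Devilliers and Pennec [1] proved that this estimator is biased for the group of translations. A bias does little harm if it can be removed afterwards, so it is natural to ask how much of the template the estimator retains.

We work in the setting of [1]. The torus $\mathbb T=(\mathbb Z/N\mathbb Z)^D$ acts on $\mathbb R^{\mathbb T}$ by $(\tau\cdot y)(x)=y(x+\tau)$. The orbit of $y$ is $[y]$, and $y$ is *regular* if no nonzero translation fixes it. The quotient distance is $\rho([y],[z])=\min_\tau\|\tau\cdot y-z\|$. We observe $[Y]$, where $Y=t+\sigma\varepsilon$, $t$ is the template, $\varepsilon$ is a standard Gaussian vector and $\sigma>0$ is known. The variance is

$$J_t(\mu)=\mathbb E\,\rho([\mu],[Y])^2. \tag{1}$$

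We call its minimisers, or their orbits, the *Fréchet means of $t$*. Uniqueness always refers to orbits. We say that $\mu$ *has the phases of $t$* if, after a translation of $\mu$, we have $\hat\mu(l)/\hat t(l)>0$ at every frequency $l\ne0$ where $\hat t(l)\neq0$.

We consider two questions. Does a Fréchet mean have the phases of the template? Does it at least determine the template?

There are reasons to expect positive answers. By symmetry, the phases of $t$ are always critical for $J_t$. In the two-pixel example of [1], a template at distance $d$ from the diagonal has its mean at distance $\mathbb E|d+\sigma\varepsilon(0)|$, which determines $d$. Moreover the law of $[Y]$ always determines $[t]$, because finite Gaussian mixtures are identifiable.

Previous works mostly concern the size of the bias. Devilliers et al. bound it by $\sigma\sqrt{8\log|\mathbb T|}$ in [4], and show in [5] that it is asymptotically linear in $\sigma$. Miolane, Holmes and Pennec [6] expand it at small noise for Lie group actions and propose bootstrap corrections. Concerning phases, pure noise registered on a reference reproduces the phases of that reference [2,9], and [9] uses registration to estimate the phases of a signal. None of these results settles either question.

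We show that both answers are negative. We expand the variance in translation invariants at high noise, as is done for the likelihood in multi-reference alignment [3]. To control *global* minimisers we use Mulgund's recent solution of the simplex mean width conjecture [7]. The main point is that some coefficients of the expansion are negative, so that the variance can be lowered by misaligning certain frequencies.

Section 1 treats every large $N$ and every $D$. On an open set of templates, each Fréchet mean has wrong phases and is shared with another template (Theorem 1). Section 2 starts from small tori. For $D=1$ and at high noise, wrong phases first occur at $N=6$ (Theorem 2). For $N=7$, two templates whose distance is about $44\%$ of their norm have the same *unique* Fréchet mean. A separation of order $\sigma$ persists on open sets whenever $7$ divides $N$ (Theorem 3).

## 1 Wrong phases on every torus with a large side

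By scaling we take $\sigma=1$ in all proofs. Until the end of Section 1.4 the torus is $\mathbb Z/n\mathbb Z$. We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $M$ for the maximum of $n$ independent standard Gaussian variables.

### 1.1 Separation of the Moduli and the Phases

Write $y(x)=\sum_l y_le^{2i\pi lx/n}$. The frequency $0$ separates in (1) and gives $\mu_0=t_0$. We therefore assume $t_0=\mu_0=0$ and consider only $l\ne0$. Put

$$\mu_l=n^{-1}r_le^{-i\theta_l},\qquad r_{-l}=r_l\ge0,\qquad \theta_{-l}=-\theta_l \pmod{2\pi}.$$

We call $r$ the *moduli* of $\mu$. The map $U_\theta$ which multiplies $y_l$ by $e^{i\theta_l}$ is orthogonal, so it preserves the law of $\varepsilon$. Expanding the square in (1) gives

$$J_t(\mu)=\mathbb E\|Y\|^2-\Psi(r,U_\theta t),\qquad \Psi(r,t)=2F(r,t)-\frac1n\sum_{l\ne0}r_l^2, \tag{2}$$

where

$$F(r,t)=\mathbb E\max_\tau\sum_{l\ne0}r_l(t_l+\varepsilon_l)e^{2i\pi l\tau/n}.$$

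The function $F$ is homogeneous of degree one in $r$ and convex in $t$. It is invariant under translations of $t$ and under the mirror symmetry $t(x)\mapsto t(-x)$. When all the $r_l$ are positive, it is the integral of the maximum against a nondegenerate Gaussian density on the zero-sum hyperplane. It is then analytic in $(r,t)$ and strictly convex in $t$.

We use the following result [7, Corollary 2.7]. *If $X$ is a centred Gaussian vector in $\mathbb R^n$ with unit variances, then $\mathbb E\max_jX_j\le\sqrt{n/(n-1)}\,\mathbb EM$, with equality if and only if all the correlations equal $-1/(n-1)$.*

**Lemma 1.** *Let $r_*=\frac n{n-1}\mathbb EM$. As $t\to0$, the moduli of all the Fréchet means of $t$ tend to $r_*\mathbf 1$.*

*Proof.* Let $s^2=\sum r_l^2/(n-1)$. The quoted result gives $F(r,0)\le s\,\mathbb EM$, with equality exactly for constant $r$. Hence $\Psi(r,0)\le2s\,\mathbb EM-\frac{n-1}ns^2$, and $r_*\mathbf 1$ is the only maximiser of $\Psi(\cdot,0)$. Since $|F(r,t)-F(r,0)|\le C\|r\|\|t\|$, the claim follows by compactness. □

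### 1.2 Expansion of the Expected Maximum

Expand $F(r,\cdot)$ at $0$ in the variables $t_l$, $l\neq0$. By symmetry the coefficients are real, and only *invariant* monomials $t_{l_1}\cdots t_{l_j}$ occur, namely those with $l_1+\dots+l_j=0$ modulo $n$. For $r$ near $r_*\mathbf 1$ the coefficients are smooth in $r$, and those of degree $j$ are bounded by $C^j$. An invariant monomial is *primitive* if it is not a product of two nonconstant invariant monomials.

Set

$$\lambda=\varphi/\Phi,\qquad L_j=(-1)^j\lambda^{(j)},\qquad g_j=\int\Phi^nL_{j-1}\,dy.$$

The function $f(t)=F(\mathbf 1,t)=\mathbb E\max_x(t(x)+\varepsilon(x))$ satisfies

$$f(t)-f(0)=\int(\Phi^n-P_t)\,dy,\qquad P_t(y)=\prod_x\Phi(y-t(x)). \tag{3}$$

As a Taylor series in $t$,

$$P_t=\Phi^n\exp\Big(-\sum_{j\ge2}\frac{L_{j-1}}{j!}\sum_xt(x)^j\Big),\qquad \sum_xt(x)^j=n\!\!\sum_{l_1+\dots+l_j=0}\!\!t_{l_1}\cdots t_{l_j}.$$

A primitive monomial can come only from the linear term of the exponential. If it has degree $j$ and exponents $\alpha_l$, its coefficient in $F(r_*\mathbf 1,\cdot)=r_*f$ is therefore

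$$\frac{r_*\,n\,g_j}{\prod_l\alpha_l!}. \tag{4}$$

### 1.3 A Coefficient with a Negative Sign

**Lemma 2.** *For every large $n$ there are integers $p<k$, with $3k<4p$ and $4k<n$, such that*

$$g_{p+1}>0,\qquad g_{k-p+2}>0,\qquad g_{k+1}<0.$$

*Proof.* Integration by parts gives $g_{j+2}=\mathbb EL_j(M)$. Define $\omega$ by $1-\Phi(\omega)=1/n$. Then $\omega^2\sim2\log n$, and $\omega(M-\omega)$ is bounded in probability. Let $He_j=(-1)^j\varphi^{(j)}/\varphi$ be the Hermite polynomial.

**Replacing $\lambda$ by $\varphi$.** We claim that, for large $n$ and $1\le j\le\omega^2/3$,

$$\big|g_{j+2}-\mathbb E[He_j(M)\varphi(M)]\big|\le\omega^je^{-0.65\omega^2}. \tag{5}$$

Let $y\ge0.99\omega$ and let $z$ be complex with $|z-y|\le\omega/7$. Then $(\Re z)^2-(\Im z)^2\ge0.69\omega^2$, so $|\varphi(z)|$ and $|1-\Phi(z)|$ are at most $e^{-0.345\omega^2}$. Cauchy's inequality for $\lambda-\varphi=\varphi(1-\Phi)/\Phi$ gives

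$$|L_j(y)-He_j(y)\varphi(y)|\le2\,j!\,(7/\omega)^je^{-0.69\omega^2}\le\omega^je^{-0.68\omega^2}.$$

Here we used $j!\le ej(j/e)^j$ and $7j\le e\omega^2$.

The event $M<0.99\omega$ has probability at most $\exp(-n^{0.01})$. From $\lambda'=-y\lambda-\lambda^2$ and $\lambda\le1+|y|$, an induction bounds both $|L_j(y)|$ and $|He_j(y)\varphi(y)|$ by $2^jj!(1+|y|)^{j+1}$. By Cauchy–Schwarz, this event contributes at most $\exp(O(\log n\log\log n)-n^{0.01}/2)$. This proves (5).

**Indices near $\omega^2/4$.** Let

$$h_j(y)=(2\pi)^{-1/4}(j!)^{-1/2}j^{1/12}He_j(y)e^{-y^2/4}.$$

These functions are uniformly bounded, and $h_j(\sqrt{4j+2}+sj^{-1/6})$ converges to the Airy function $\mathrm{Ai}(s)$, locally uniformly in $s$ [10, Theorem 8.22.9 and §8.91].

For $s\in\{0,-3\}$ choose $j=j(s)$ such that $(\omega-\sqrt{4j+2})j^{1/6}\to s$. This is possible because consecutive values differ by $O(j^{-1/3})$. Then $j\sim\omega^2/4$, and $h_j(M)\to\mathrm{Ai}(s)$ in probability, hence in $L^2$.

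Let $W=(\varphi(M)/\varphi(\omega))^{1/2}$. The function $\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$ and increasing on $[0,1/2]$. Since $\mathbb E(1-\Phi(M))=1/(n+1)$, Jensen's inequality gives $\mathbb EW^2\le1$. Also $W\ge1$ on the event $0.99\omega\le M\le\omega$, whose probability tends to $1/e$. Thus $\mathbb EW\ge1/3$, and

$$\mathbb E[He_j(M)\varphi(M)]=(2\pi)^{-1/4}\sqrt{j!}\,j^{-1/12}e^{-\omega^2/4}\big(\mathrm{Ai}(s)\,\mathbb EW+o(1)\big).$$

We have $\mathrm{Ai}(0)>0>\mathrm{Ai}(-3)$. By Stirling's formula, the absolute value of the right side is at least $\omega^je^{-0.6\omega^2}$, because $\frac14+\frac{1+\log4}8<0.6$. By (5), $g_{j+2}$ has the sign of $\mathrm{Ai}(s)$. We take $p=j(0)+1$ and $k=j(-3)+1$. Then $p<k$ and $p\sim k\sim\frac12\log n$.

**The index $j=k-p$.** Here $j=o(\omega^2)$. The zeros of $He_j$ lie in $[-2\sqrt j,2\sqrt j]$, so $He_j(y)\ge(\omega/2)^j$ for $y\ge0.99\omega$. The event $M\geq0.99\omega$ therefore contributes at least $\omega^je^{-(1/2+o(1))\omega^2}$ to $\mathbb E[He_j(M)\varphi(M)]$. Its complement is negligible as above. By (5), $g_{k-p+2}>0$. □

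### 1.4 Three Frequencies which Cannot All be Aligned

Fix $n,p,k$ as in Lemma 2. For $a,\beta,\gamma>0$, let $t^a$ be the template whose nonzero Fourier coefficients are

$$t_{\pm1}=a,\qquad t_{\pm p}=\beta a^p,\qquad t_{\pm k}=\gamma a^{2p-k}.$$

Take an invariant monomial in these coefficients, and let $w_l$ be the exponent of $t_l$ minus that of $t_{-l}$. The map $U_\theta$ multiplies it by $\exp i(w_1\theta_1+w_p\theta_p+w_k\theta_k)$. Its order in $a$ is at least

$$|w_1|+p|w_p|+(2p-k)|w_k|.$$

Suppose that $w\ne0$ and that the order is at most $2p$. Since $3k<4p$, we have $|w_p|+|w_k|\le2$. Since $4k<n$, invariance gives the equality of integers $w_1=-pw_p-kw_k$. The cases $\pm(w_p,w_k)=(2,0),(1,1),(0,2)$ have order at least $4p$. There remain only

$$t_pt_{-1}^p,\qquad t_kt_{-1}^k,\qquad t_kt_{-p}t_{-1}^{k-p}$$

and their conjugates. They are primitive and have order exactly $2p$.

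By Lemma 2 we can choose $\beta,\gamma>0$ such that

$$\frac{g_{p+1}\beta}{p!}=-\frac{g_{k+1}\gamma}{k!}=\frac{g_{k-p+2}\beta\gamma}{(k-p)!}.$$

Put $\xi=\theta_p-p\theta_1$ and $\xi'=\theta_k-k\theta_1$. By (4) there is $C>0$ such that, uniformly in $\theta$ as $a\to0$ and $r\to r_*\mathbf 1$,

$$F(r,U_\theta t^a)-F(r,t^a)=Ca^{2p}\big(\cos\xi-\cos\xi'+\cos(\xi-\xi')-1+o(1)\big). \tag{6}$$

This is the classical frustrated triangle of planar spin models. The limit of the bracket is nonpositive when $\xi\in\pi\mathbb Z$, and equals $1/2$ at $(\xi,\xi')=(\pi/3,2\pi/3)$. By Lemma 1, for small $a$ no Fréchet mean has $\xi\in\pi\mathbb Z$. In terms of the translation invariant $K(y)=y_p\,\overline{y_1}^{\,p}$, we get

$$K(t^a)>0,\qquad K(\mu)\notin\mathbb R\quad\text{for every Fréchet mean }\mu\text{ of }t^a. \tag{7}$$

### 1.5 From a Cyclic Subgroup to the Whole Torus

Let $n$ divide $N$, and let $H\simeq\mathbb Z/n\mathbb Z$ be generated by $(N/n,0,\dots,0)$. Restriction to the $q$ cosets of $H$ identifies $\mathbb R^{\mathbb T}$ with $(\mathbb R^H)^q$. We regard $\mathbb R^H$ as the first factor. An image $x$ now has vector Fourier coefficients $x_l\in\mathbb C^q$, for $l\in\mathbb Z/n\mathbb Z$. Define

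$$J^H_x(\nu)=\mathbb E\min_{\tau\in H}\|\nu-\tau\cdot(x+\varepsilon)\|^2,\qquad x,\nu\in\mathbb R^{\mathbb T}.$$

Put $r_l=n|\nu_l|$ and $s_l=\langle x_l\mid\nu_l\rangle/|\nu_l|$, with $s_l=0$ if $\nu_l=0$. The computation of (2) gives

$$J_x^H(\nu)=C(x)+n|\nu_0-x_0|^2-\Psi(r,s). \tag{8}$$

**Lemma 3.** *Let $t\in\mathbb R^H$ have zero sum and be small enough. If $\nu$ minimises $J^H_t$, then $\nu_0=0$, and there is a Fréchet mean $\mu$ of $t$ in $\mathbb R^H/H$ such that $\nu_l=(\mu_l,0,\dots,0)$ whenever $t_l\neq0$.*

*Proof.* In (8), $s$ lies in the convex set $\{|s_l|\le|t_l|\text{ for all }l\}$, whose extreme points are the $U_\theta t$. By convexity of $F(r,\cdot)$, the maximum of $\Psi$ is the same as in (2), and an optimal $r$ is the vector of moduli of a Fréchet mean. These moduli are positive by Lemma 1. Strict convexity then forces $s=U_\theta t$. The equality case of Cauchy–Schwarz concludes the proof. □

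We next add a strong pattern which almost forces the registration to lie in $H$. Let $b$ be the indicator function of $H$.

**Lemma 4.** *Let $x$ stay bounded and let $B\to\infty$. Every Fréchet mean of $Bb+x$ has a representative $Bb+\nu$ with $\nu$ bounded, and*

$$J_{Bb+x}(Bb+\nu)\longrightarrow J_x^H(\nu)$$

*uniformly on bounded sets. All derivatives in $(x,\nu)$ also converge uniformly near any pair where $\nu\in\mathbb R^H$ has positive moduli.*

*Proof.* For any template $t$ with Fréchet mean $\mu$, Minkowski's inequality gives $\rho([\mu],[t])\le2J_t(t)^{1/2}\le2|\mathbb T|^{1/2}$. This is the first claim.

The difference between the two variances is $2\mathbb E(\max_{\mathbb T}V-\max_HV)$, where $V_\tau=\langle\tau\cdot Y\mid Bb+\nu\rangle$. For $\tau\notin H$ the vectors $\tau\cdot b$ and $b$ are orthogonal. The integrand therefore vanishes unless $\|\varepsilon\|\ge cB$, for some $c>0$. This gives the convergence.

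The eigenvalues of the covariance of $V$ are the squared moduli of the unnormalised Fourier coefficients of $Bb+\nu$ on $\mathbb T$. They are of order $B^2$ at characters trivial on $H$. Near a pair as in the statement, the others are close to the numbers $r_l^2>0$. We may thus differentiate the density of $V$ in $(x,\nu)$. Each derivative multiplies it by a polynomial in $V$ whose coefficients grow at most polynomially in $B$. By Cauchy–Schwarz, each derivative of the difference is $O(B^C\,\mathbb P(\|\varepsilon\|\ge cB)^{1/2})$, which tends to zero. □

Now take $n=N$ large, and define on $\mathbb R^{\mathbb T}$ the invariant $K(y)=\hat y(pe_1)\,\overline{\hat y(e_1)}^{\,p}$, where $e_1=(1,0,\dots,0)$. Adding $Bb$ does not change $K$. By (7) and Lemma 3, $K$ is not real at any minimiser of $J^H_{t^a}$. By Lemma 4, for large $B$ the template $t=Bb+t^a$ therefore satisfies

$$K(\mu)\overline{K(t)}\notin\mathbb R\quad\text{for every Fréchet mean }\mu\text{ of }t. \tag{9}$$

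This template is regular, because $B$ is large and $t^a_1\ne0$. Property (9) is open in $t$, since Fréchet means are locally bounded and their limits are Fréchet means. It implies that no Fréchet mean has the phases of $t$.

Finally, for $y\in\mathbb R^{\mathbb T}$ define $R_y$ by $\widehat{R_yz}(l)=e^{2i\arg\hat y(l)}\,\overline{\hat z(l)}$, with $\arg0=0$. This map is orthogonal, fixes $y$, and satisfies $R_y(\tau\cdot z)=(-\tau)\cdot R_yz$. Hence $J_{R_yt}(R_y\mu)=J_t(\mu)$. It follows that $R_t\mu$ is a Fréchet mean of $t$, and that $\mu$ is a Fréchet mean of the regular template $R_\mu t$. Since $\arg K(R_yz)=2\arg K(y)-\arg K(z)$, property (9) gives $[R_t\mu]\ne[\mu]$ and $[R_\mu t]\ne[t]$. This establishes our first result.

**Theorem 1.** *There is $N_0$ such that, for all $N\ge N_0$, $D\ge1$ and $\sigma>0$, there is a nonempty open set of regular templates $t$ for which every Fréchet mean $\mu$ satisfies the following.*

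1. *$\mu$ does not have the phases of $t$.*
2. *$[\mu]$ is not the only Fréchet mean of $t$.*
3. *$[\mu]$ is also a Fréchet mean, with the same minimal variance, of a regular template $t'$ with $[t']\ne[t]$.*

## 2 Examples from small tori

In Theorem 1 the two templates share one Fréchet mean, and their other means might still tell them apart. We will rule this out by an explicit computation on seven pixels. We first find where wrong phases begin.

### 2.1 Five and Six Pixels

On $\mathbb Z/n\mathbb Z$, put $\mathcal I(h)=\int\Phi^nh\,dy$ and $m_j=\mathcal I(\lambda^j)$. Each $L_j$ is a polynomial in $(y,\lambda)$, computed from $L_{j+1}=-L_j'$ and $\lambda'=-y\lambda-\lambda^2$. Integration by parts gives

$$j\,\mathcal I(y^{k+1}\lambda^j)=(n-j)\,\mathcal I(y^k\lambda^{j+1})+k\,\mathcal I(y^{k-1}\lambda^j). \tag{10}$$

This reduces all the integrals below to rational combinations of the $m_j$. For $0\le n-j\le3$, the Gaussian orthant formulas give

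$$m_j=\frac{2^{j-n}}{(2\pi)^{(j-1)/2}\sqrt j}\left(1+\binom{n-j}2\frac2\pi\arcsin\frac1{j+1}\right).$$

Moreover $\mathbb EM=n(n-1)m_2$ and $\mathbb EM^2=1+\frac12n(n-1)(n-2)m_3$. The tables [11] give $\mathbb EM\approx1.2672064$ for $n=6$, and $\mathbb EM\approx1.3521784$, $\mathbb EM^2\approx2.2203041$ for $n=7$.

For every $n$, the coefficients $g_3=-\mathbb E\lambda'(M)$ and $g_4=\mathbb E\lambda''(M)$ are positive, because $\lambda'<0<\lambda''$ [8]. From (10) we find

$$n=5:\quad g_5=\tfrac{125}{12}(5m_5-2m_3)\approx0.034,$$

$$n=6:\quad g_6=\tfrac92m_2-\tfrac{311}2m_4+\tfrac{1281}5m_6\approx-0.145.$$

**At most five pixels.** After applying some $U_\theta$ we may assume $0\le t_l\le\delta$, with $\delta$ small. Write $\theta_\alpha$ for the phase which $U_\theta$ gives to a monomial $t^\alpha$, and put

$$Q(\theta)=\sum_{\alpha\text{ primitive}}t^\alpha(1-\cos\theta_\alpha).$$

A primitive monomial has degree at most $n$, by the pigeonhole principle on partial sums. Those of degree $2$ have $\theta_\alpha=0$. The others have positive coefficients for $r$ near $r_*\mathbf 1$, by (4).

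A nonprimitive invariant monomial of degree $d$ is a product of $j$ primitive ones, with $2\le j\le d$. The inequality $1-\cos(x_1+\dots+x_j)\le j\sum_k(1-\cos x_k)$ shows that it satisfies

$$t^\alpha(1-\cos\theta_\alpha)\le d^2\delta^{\max(2,d-n)}Q(\theta).$$

Summing the series gives $F(r,t)-F(r,U_\theta t)\ge(c-O(\delta^2))Q(\theta)$ with $c>0$. By Lemma 1, every Fréchet mean has $Q(\theta)=0$. The map $l\mapsto e^{i\theta_l}$ then respects all relations among the frequencies present in $t$, so it extends from them to a character. Thus $U_\theta$ acts on $t$ as a translation.

**Six pixels.** Take $t(x)=2a\cos(\pi x/3)$. By (4), as $a\to0$ and $r\to r_*\mathbf 1$,

$$F(r,U_\theta t)-F(r,t)=\tfrac1{60}r_*g_6a^6(\cos6\theta_1-1+o(1)).$$

Since $g_6<0$, the Fréchet means satisfy $e^{6i\theta_1}\to-1$. Their first harmonic is asymptotically displaced by half a pixel. We obtain:

**Theorem 2.** *Let $D=1$ and $2\le N\le5$. If $\|t\|/\sigma$ is small enough, every Fréchet mean has the phases of $t$. This statement is false for $N=6$.*

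### 2.2 Two Templates with the Same Critical Moduli on Seven Pixels

From now on $n=7$ and $r=(r_1,r_2,r_3)$. Let $t(a,u,v)$ be the even template with

$$t_{\pm1}=a,\qquad t_{\pm2}=ua^2,\qquad t_{\pm3}=va^3.$$

Changing the sign of $a$ shifts this trigonometric polynomial by $3.5$ pixels. We look for two such templates, with opposite signs of $a$, which have the same Fréchet mean.

**The constants.** Within $10^{-8}$,

$$(m_2,\dots,m_7)=10^{-8}\,(3219472,\ 1162194,\ 549444,\ 313391,\ 206274,\ 152374).$$

Put $e_{jk}=\mathcal I(L_jL_k)$. Relation (10) gives the following table.

| Quantity | Exact value | Approximation |
|---|---|---|
| $g_2$ | $7m_2$ | $0.22536$ |
| $g_3$ | $\frac{49}2m_3$ | $0.28474$ |
| $g_4$ | $-\frac72m_2+\frac{196}3m_4$ | $0.24629$ |
| $g_5$ | $-\frac{245}6m_3+\frac{343}2m_5$ | $0.06290$ |
| $g_7$ | $343(\frac13m_3-\frac{69}{20}m_5+\frac{133}{30}m_7)$ | $-0.0627$ |
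| $e_{11}$ | $\frac12m_2+7m_4$ | $0.05456$ |
| $e_{12}$ | $\frac76m_3+\frac{49}4m_5$ | $0.05195$ |
| $e_{13}$ | $-\frac34m_2-\frac34m_4+\frac{231}{10}m_6$ | $0.01938$ |
| $e_{22}$ | $\frac34m_2-\frac1{36}m_4+\frac{161}{10}m_6$ | $0.05720$ |
| $e_{14}$ | $-7m_3-\frac{287}{40}m_5+\frac{2989}{60}m_7$ | $-0.02793$ |
| $e_{23}$ | $\frac73m_3-\frac{427}{40}m_5+\frac{1519}{60}m_7$ | $0.03224$ |
| $d_1=e_{16}-5e_{34}$ | $7(\frac89m_3-\frac{18379}{600}m_5+\frac{53123}{900}m_7)$ | $0.0299$ |
| $d_2=3e_{25}-5e_{34}$ | $7(-\frac{104}9m_3+\frac{4717}{150}m_5+\frac{3017}{450}m_7)$ | $-0.1787$ |

**The gradient in the moduli.** Let $A_l(y)$ be the $l$-th Fourier coefficient of $x\mapsto\lambda(y-t(x))$. Let $\Delta_l$ be the Laplacian in the plane of frequencies $\pm l$. Differentiating (3) twice gives

$$\Delta_lf=-14\int P_t|A_l|^2dy+\frac27\sum_x\int P_t\,L_1(y-t(x))\,dy. \tag{11}$$

The modulus $r_l$ multiplies both the template and the noise in this plane. For even $t$, the heat equation therefore gives

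$$\partial_{r_l}F(\mathbf 1,t)=14\,t_l\int P_tA_l\,dy+\Delta_lf.$$

Define

$$Z(r,t)=\Big(\frac F7,\ \frac{\partial_{r_1}F-\partial_{r_3}F}{14},\ \frac{\partial_{r_2}F-\partial_{r_3}F}{14}\Big).$$

By Euler's identity $F=\sum r_l\partial_{r_l}F$, the vector $Z$ is an invertible linear image of $\nabla_rF$ for each positive $r$. For even $t$,

$$Z(\mathbf 1,t)=(f/7,\ S_1-S_3,\ S_2-S_3),\qquad S_l=\int P_t\,(t_lA_l-A_l^2)\,dy. \tag{12}$$

Passing from $r=\mathbf 1$ to $r=r_*\mathbf 1$ only multiplies the first coordinate by $r_*$.

**Expansion in $a$.** An invariant monomial has net exponents with $w_1+2w_2+3w_3=7j$ for some integer $j$. Its order in $a$ is at least $7|j|$ and has the parity of $j$. If $j=0$ and the monomial contains $t_{\pm l}$, its order is at least $2l$. Hence

$$Z(r,t(a,u,v))=Z_0+a^2Z_2+a^4Z_4(u)+a^6Z_6(u,v)+a^7Z_7(u,v)+O(a^8), \tag{13}$$

with coefficients analytic in $r$. The monomials of order $7$ are primitive. By (4), their contribution to $f$ is $14a^7\eta(u,v)$, where $\eta$ is the coefficient of $z^7$ in $\sum_jg_j(z+uz^2+vz^3)^j/j!$. In particular

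$$\eta(0,v)=\frac{g_7}{5040}+\frac{g_5}{24}v+\frac{g_3}2v^2.$$

We compute (13) at $r=\mathbf 1$ and $u=0$, using $\lambda(y-t(x))=\sum_jL_j(y)t(x)^j/j!$. The first term of $A_l$ is $a^lC_l$, and its first term of the opposite parity is $a^{7-l}C_{7-l}$, where

$$C_1=L_1,\quad C_2=\tfrac12L_2,\quad C_3=\tfrac16L_3+vL_1,\quad C_4=\tfrac1{24}L_4+vL_2,$$

$$C_5=\tfrac1{120}L_5+\tfrac v2L_3,\qquad C_6=\tfrac1{720}L_6+\tfrac v6L_4+\tfrac{v^2}2L_2.$$

The coefficient of $a^7$ in $S_l$ is thus $(t_l/a^l)\,\mathcal I(C_{7-l})-2\,\mathcal I(C_lC_{7-l})$. The leading terms of $\partial_u(A_1,A_2)$ are $(a^3L_2,a^2L_1)$. Those of $\partial_v(A_1,A_2,A_3)$ are $(\frac12a^5L_3,a^4L_2,a^3L_1)$.

Put $\kappa=\frac16g_4-\frac13e_{13}+2(g_2-e_{11})v$. Substitution in (12) gives

$$Z_2=(g_2,\ g_2-e_{11},\ 0),\qquad \partial_uZ_4=(g_3,\ g_3-2e_{12},\ \tfrac12g_3-e_{12}),$$

$$\partial_vZ_6=(\tfrac13g_4+2g_2v,\ \tfrac12g_4-e_{13}-\kappa,\ -e_{22}-\kappa),$$

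$$Z_7=\begin{pmatrix}2\eta(0,v)\\ \frac{g_7}{720}-\frac{d_1}{360}+(\frac{g_5}8-\frac{e_{14}}4+\frac{e_{23}}3)v+(e_{12}-\frac{g_3}2)v^2\\ -\frac{d_2}{360}+(\frac{e_{14}}{12}-\frac{g_5}{24}-\frac{e_{23}}6)v+(2e_{12}-g_3)v^2\end{pmatrix}.$$

Since $g_7<0$, the polynomial $\eta(0,\cdot)$ has a positive root, $v\approx0.00391$. At this root $v\,\partial_v\eta\approx1.46\cdot10^{-5}$, and

$$(Z_2,\partial_uZ_4,\partial_vZ_6)\approx\begin{pmatrix}0.22536&0.28474&0.08386\\0.17080&0.18084&0.06784\\0&0.09042&-0.09313\end{pmatrix},\qquad Z_7\approx10^{-4}\begin{pmatrix}0\\-0.714\\4.533\end{pmatrix}.$$

The determinant of this matrix is $6.47\cdot10^{-4}$. With the last column replaced by $Z_7$, it is $-2.12\cdot10^{-6}$. The precision of the $m_j$ determines both numbers within $1\%$. The system

$$2\alpha Z_2+\beta\,\partial_uZ_4+w\,\partial_vZ_6=2Z_7 \tag{14}$$

therefore has a unique solution $(\alpha,\beta,w)$, with $w\approx-0.0065$. The solution is the same at $r=r_*\mathbf 1$.

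The root of $\eta(0,\cdot)$ is simple. By continuity we can fix $u_0>0$ small and $v_0>0$ such that, at $(u_0,v_0)$ and $r=r_*\mathbf 1$, system (14) is invertible and

$$\eta=0,\qquad 0<v_0\,\partial_v\eta<2\cdot10^{-5},\qquad -0.007<w<-0.006. \tag{15}$$

**The second template.** Given $t=t(a,u,v)$, we look for

$$t'=t\big(-a(1+a^5\alpha),\ u+a^3\beta,\ v+aw\big). \tag{16}$$

By (13), $a^{-7}(Z(r,t')-Z(r,t))$ extends analytically to $a=0$, where it is the difference of the two sides of (14). The implicit function theorem gives smooth functions $(\alpha,\beta,w)$ of $(r,a,u,v)$, near $(r_*\mathbf 1,0,u_0,v_0)$, for which we have exactly

$$\nabla_r\Psi(r,t')=\nabla_r\Psi(r,t). \tag{17}$$

### 2.3 The Critical Point is the Only Fréchet Mean

We first check that $\Psi(\cdot,0)$ has a negative definite Hessian at $r_*\mathbf 1$, where $r_*=7g_2$. The automorphism $x\mapsto2x$ permutes $r_1,r_2,r_3$ cyclically, so it suffices to examine the directions $(1,1,1)$ and $(1,-1,0)$. Along the first, $F$ is linear and the second derivative of $\Psi$ is $-12/7$. Along the second, the heat equation and (11) show that the second derivative of $F(\cdot,0)$ at $\mathbf 1$ is

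$$(\Delta_1+\Delta_2)f(0)+(\Delta_1-\Delta_2)^2f(0)=4g_2-8e_{11}.$$

That of $\Psi(\cdot,0)$ at $r_*\mathbf 1$ is then $2(4g_2-8e_{11})/r_*-8/7=-16e_{11}/r_*<0$. So there is a ball $\mathcal B$ around $r_*\mathbf 1$ on which $\Psi(\cdot,t)$ is uniformly strongly concave for all small $t$.

**Lemma 5.** *Let $t=t(a,u,v)$ with $u=u_0+O(a^2)$, $v=v_0+sa$ and $0.002\le s\le1$. For small $a\neq0$ of either sign, $t$ has a unique Fréchet mean. It is given by $\theta=0$ and by the unique critical point $r$ of $\Psi(\cdot,t)$ in $\mathcal B$. The Hessian of $J_t$ at this mean is positive definite.*

*Proof.* By Lemma 1, the moduli $r$ of any Fréchet mean lie in $\mathcal B$. They satisfy $0=\nabla_r\Psi(r,U_\theta t)=\nabla_r\Psi(r,0)+O(a^2)$, so $r=r_*\mathbf 1+O(a^2)$.

Put $\xi_1=7\theta_1$, $\xi_2=\theta_2-2\theta_1$ and $\xi_3=\theta_3-3\theta_1$, reduced to $[-\pi,\pi]$. The map $U_\theta$ is a translation exactly when $\xi=0$. An invariant monomial acquires the phase $j\xi_1+w_2\xi_2+w_3\xi_3$. Set

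$$\Sigma=a^8\xi_1^2+a^4\xi_2^2+a^6\xi_3^2.$$

We expand $F(r,t)-F(r,U_\theta t)$ monomial by monomial. The following contributions are $o(\Sigma)$:

- $t_2t_1t_{-1}^3$ and its conjugate, which give $O(a^6\xi_2^2)$;
- the monomials of order $8$, which have $j=0$ and give $O(a^8(\xi_2^2+\xi_3^2))$;
- the monomials of higher order, which give $O(|a|^9|\xi|^2)$;
- the error made by replacing $r$ with $r_*\mathbf 1$ in the remaining coefficients.

The remaining monomials with a nonzero phase are primitive. In those of order $7$ we use $1-\cos(\xi_1+\zeta)=1-\cos\xi_1+\zeta\sin\xi_1+O(\zeta^2)$, and note that $a^7\xi_2\sin\xi_1=o(\Sigma)$. By (4),

$$\begin{aligned}\frac{F(r,t)-F(r,U_\theta t)}{14r_*}={}&\tfrac12g_3ua^4(1-\cos\xi_2)+\tfrac16g_4va^6(1-\cos\xi_3)\\&+g_3uva^6(1-\cos(\xi_3-\xi_2))\\&+a^7\eta(u,v)(1-\cos\xi_1)+a^7v\,\partial_v\eta\;\xi_3\sin\xi_1+o(\Sigma).\end{aligned}$$

The third term is nonnegative. Write $\eta'=\partial_v\eta(u_0,v_0)$, so that $a^7\eta(u,v)=s\eta'a^8+O(|a|^9)$. Put $X=a^4\sqrt{2-2\cos\xi_1}\ge a^4|\sin\xi_1|$ and $W=|a|^3|\xi_3|$. Since $1-\cos x\ge x^2/5$ on $[-\pi,\pi]$, the right side is at least

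$$\frac{g_3u_0}{10}a^4\xi_2^2+\frac{g_4v_0}{30}W^2+\frac{s\eta'}2X^2-v_0\eta'XW+o(\Sigma).$$

The quadratic form in $(X,W)$ is positive definite when $v_0\eta'<sg_4/15$. This holds by (15), because $sg_4/15>3\cdot10^{-5}$. Hence

$$F(r,t)-F(r,U_\theta t)\ge c\,\Sigma \tag{18}$$

for some $c>0$. Every Fréchet mean thus has $\theta=0$ after a translation, and strict concavity determines $r$. The Hessian in $(r,\theta)$ is block diagonal by mirror symmetry. Its blocks are definite by strong concavity and by (18). □

Now take $a>0$ small and $t=t(a,u_0,v_0+0.003a)$. Let $\mu$ be its Fréchet mean with $\theta=0$, and let $r$ be the moduli of $\mu$. Let $t'=t(a',u',v')$ be given by (16) for this $r$. Then $u'=u_0+O(a^3)$ and

$$v'=v_0+s'a',\qquad s'=-(0.003+w)(1+o(1)).$$

By (15) we have $s'\in[0.002,1]$, so Lemma 5 also applies to $t'$. By (17), $r$ is critical for $\Psi(\cdot,t')$. **Thus $[\mu]$ is the unique Fréchet mean of both $t$ and $t'$.**

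Up to $O(a^2)$, the two templates are $\pm2a\cos(2\pi x/7)$. Therefore

$$\frac{\rho([t],[t'])}{\|t\|}\longrightarrow\min_\tau|1+e^{2i\pi\tau/7}|=2\sin\frac\pi{14}\approx0.445. \tag{19}$$

### 2.4 Extension to Open Sets and to Larger Tori

Fix a small $a$, and with it $t,t',\mu$. Let $7$ divide $N$, and use Section 1.5 with $n=7$. The next two steps apply equally to $t$ and to $t'$.

**The minimum of $J_t^H$ is unique and nondegenerate.** All the $t_l$ with $l\ne0$ are nonzero. By Lemma 3, $\mu$ is the only minimiser of $J^H_t$ up to $H$. The function $J_t^H$ is invariant under unitary maps of the last $q-1$ coordinates of each $\nu_l$, $l=1,2,3$. Its Hessian therefore splits into blocks. The block of $\nu_0$ is positive by (8), and the block of $\mathbb R^H$ is positive by Lemma 5.

For the other blocks, move $\nu_l$ along $\mu_l(\cos\zeta,e\sin\zeta)$, where $e\in\mathbb C^{q-1}$ is a unit vector. In (8) this fixes $r$ and replaces $t_l$ by $t_l\cos\zeta$. Let $G(z)$ be the value of $F(r,t)$ when $t_{\pm l}$ are multiplied by a real number $z$. The second derivative of $J_t^H$ along the curve is $2G'(1)$. It is positive, because $G$ is strictly convex and $G(1)\ge G(-1)$ by optimality.

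**The minimiser is a local diffeomorphism of the template.** For $x$ near $t$, the function $J^H_x$ has a unique critical point $m(x)$ near $\mu$, which is smooth in $x$. Let $\tilde x\in\mathbb R^H$ be the even zero-sum template with coefficients $\operatorname{sign}(t_l)|x_l|$. Let $r(\tilde x)$ be the critical point of $\Psi(\cdot,\tilde x)$ in $\mathcal B$. Then

$$m(x)_0=x_0,\qquad m(x)_l=\tfrac17\operatorname{sign}(t_l)\,r_l(\tilde x)\,\frac{x_l}{|x_l|},$$

since (8) and mirror symmetry show that this point is critical.

By (13), the Jacobian of $Z$ with respect to $(a,u,v)$ is

$$2a^{11}\big(\det(Z_2,\partial_uZ_4,\partial_vZ_6)+o(1)\big),$$

which is nonzero for small $a\neq0$. So $\tilde x\mapsto r(\tilde x)$ is a local diffeomorphism, and so is $m$.

**Conclusion.** By Lemma 4, for large $B$ and for $x$ near $t$ or $t'$, the template $Bb+x$ has a unique Fréchet mean $[Bb+m_B(x)]$. Moreover $m_B\to m$ in $C^1$ on both neighbourhoods. By the inverse function theorem, the image under $m_B$ of a small ball around $t'$ contains a fixed ball around $\mu$ for all large $B$. Every $x$ close enough to $t$ then has a partner $x'$ near $t'$ with $m_B(x')=m_B(x)$.

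For small neighbourhoods and large $B$, the templates $Bb+x$ and $Bb+x'$ are regular. Their quotient distance is attained in $H$, and is at least half of the seven-pixel distance $\rho([t],[t'])$. This last number does not depend on $N$ or $D$. After rescaling, and using (19), we obtain:

**Theorem 3.**

1. *Let $N=7$ and $D=1$. For every large $\sigma$ there are regular templates $t,t'$ with the same unique Fréchet mean, such that $\|t\|=1$ and, as $\sigma\to\infty$, $\|t'\|\to1$ and $\rho([t],[t'])\to2\sin(\pi/14)$.*
2. *There is an absolute constant $c>0$ with the following property. For every multiple $N$ of $7$, every $D\ge1$ and every $\sigma>0$, there is a nonempty open set of regular templates $t$, each of which has the same unique Fréchet mean as some regular template $t'$ with $\rho([t],[t'])\ge c\sigma$.*

*In particular, on these tori, any function of the Fréchet mean and of $\sigma$ has an error of at least $c\sigma/2$ on some regular template.*

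## Discussion

The result of [1] says that the Fréchet mean misses the template. For the same action, and with Gaussian noise, we have shown that it can also distort the phases and identify different templates. This happens on open sets of regular templates, so it cannot be avoided by removing a null set. When $7$ divides $N$, it excludes the consistency, for all templates, of any correction whose large-sample limit depends only on the Fréchet mean and on $\sigma$. A parametric bootstrap which simulates from the estimated mean is of this type. The loss is due to the estimator, since the law of the observations determines the template.

These results have limits. In all our examples the part of the template responsible for the failure is weak compared with the noise, so they do not contradict the small-noise analysis of a fixed regular template in [6]. We have not made $N_0$ or $c$ explicit, and we do not claim that the open sets are large. The positive part of Theorem 2 holds only at high noise.

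We do not know whether wrong phases occur for every $N\ge6$, nor whether two templates can share a unique Fréchet mean for every large $N$. It would also be interesting to know whether the part of the bias which cannot be corrected grows with $N$ and $D$. When $7$ divides $N$, Theorem 3 and [4] place it between $c\sigma/2$ and $\sigma\sqrt{8D\log N}$.
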